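\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\DeclareMathOperator{\E}{E}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\vw}[1]{\langle #1\rangle}

\title{The In-Order Capacity of Channels\\ That Are Born and Die}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete memoryless channel is alive during one random interval, unknown to the transmitter. We determine how many leading bits of a stream it can deliver, to first order as the time scale grows. For any finite family of possible intervals, an assignment of volumes to intervals is achievable exactly when a linear program of cubic size is feasible. Binary linear outer codes suffice, and a strong converse holds. This determines the best expected volume for every bounded joint distribution of birth and death. When lifetimes vary by a factor of at most $\rho$, the largest multiplicative gain from channel state feedback is $(1+o(1))\ln\rho/\ln\ln\rho$. Two parallel channels that die are a special case of the solution. For four noiseless parallel channels with dependent death times, it is undecidable whether the limiting expected volume reaches a given rational number.
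\end{abstract}

\vspace{2mm}
{\small ``A time to be born, and a time to die''}\\
\hspace*{\fill}{\small\emph{--- Ecclesiastes 3:2}}

\section{Introduction}

A link that can disappear has often not been there from the start. A vehicle enters the range of a roadside beacon and later leaves it. A receiver wakes up and listens until its battery is empty. If the beacon is sending a compressed file or a progressively coded image, the useful part of what arrives is the part before the first gap. We ask how long that part can be made.

Varshney, Mitter, and Goyal \cite{VMG} introduced channels that die, optimized sequences of block codes for them, and found that channel state feedback is of no use. They proposed channels that are also born at a random time as a next problem, suspected that feedback would then help, and asked about networks of such channels. Related work treats fading \cite{ZZC}, rateless code design \cite{ZCC}, and input-dependent wear \cite{WVT}, for channels that are alive at the start.

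Birth changes the problem already at first order. Without it, the possible observations are nested, and sending the stream in order serves all of them. With it, the transmitter must keep offering the beginning of the stream to a late receiver while offering new bits to an early one. Each possible life is a receiver in a broadcast problem with degraded message sets, and the receivers are not ordered. We count bits delivered in order, as in variable-to-fixed coding \cite{VS}. The messages counted in \cite{VMG} are automatically in order. If bits after a gap were also credited, short block codes would be first-order optimal whatever the birth time.

Broadcasting with degraded message sets was solved for two receivers in \cite{KM}, and the natural extension of that solution fails for three \cite{NE}. When receivers see subsets of the transmitted symbols, the problem is called priority encoding or multilevel diversity coding. Coding each priority class separately is optimal in symmetric settings \cite{PET,YZ,JML}; see \cite{LiMRS} for a sequential version. Asymmetric settings require coding across classes. Exact regions are known for three descriptions \cite{MTD}, and for two classes with few public receivers or few paths \cite{SPD,DKSCF}. To our knowledge, interval observations with arbitrary demands have not been solved. We prove the following.
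\begin{itemize}
\item For any finite family of lives and any number of priority classes, achievability is equivalent to the feasibility of an explicit linear program (Theorem~\ref{thm:region}). Separate coding of the classes does not attain this region.
\item The normalized expected volume converges for every bounded distribution of birth and death. Its limit is a maximum of linear programs for finite support, and is approximated by such maxima with an explicit error in general (Theorem~\ref{thm:volume}).
\item State feedback does help. Its worst-case gain is asymptotic to $\ln\rho/\ln\ln\rho$, where $\rho$ bounds the ratio of lifetimes (Theorem~\ref{thm:feedback}).
\item The solution covers two parallel channels that die. For four such channels with dependent deaths, and hence for two parallel birth--death channels, exact comparison of the limiting volume with a threshold is undecidable (Theorem~\ref{thm:undec}).
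\end{itemize}

The main step shows that Shannon's inequalities are the only constraints on the joint entropies of an interval of channel inputs and a prefix of the stream. Its closest relative is the realizability of dimension tables of three flags \cite{SSV,EL}, which fails for four flags \cite{BV}. That result corresponds to lives with a common point.

Sections~\ref{sec:model} and~\ref{sec:system} set up the channel and the performance measures. Section~\ref{sec:limits} finds the achievable volumes. Section~\ref{sec:optim} optimizes their expectation and evaluates feedback. Section~\ref{sec:parallel} treats parallel channels, and Section~\ref{sec:conc} lists open questions.

\section{Channel Model}
\label{sec:model}

While alive, the channel is a discrete memoryless channel $p(y|x)$ with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$ bits. At other times its output is a symbol $?\notin\mathcal Y$. Logarithms written $\log$ are binary.

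Time runs over a bounded interval, with $n$ channel uses per unit. An \emph{alive set} $A$ is a finite union of intervals, of total length $|A|$. Use $t$ is alive when $t/n\in A$. The set $A$ is drawn from a distribution $P$, independently of the data and the noise. We keep $P$ fixed and let $n\to\infty$.

\begin{defin}
A \emph{birth--death channel} has time axis $(0,1]$ and an alive set that is one interval $(B,T]$, possibly empty, called its \emph{life}. The joint distribution of $B$ and $T$ is arbitrary.
\end{defin}

The case $B=0$ is a channel that dies. Without feedback the order of the uses is immaterial, so parallel channels can be laid side by side on one axis. In particular, take two copies of the channel that die at times $T_1,T_2\le 1/2$, and reverse the first. The result is a birth--death channel with life $(\frac12-T_1,\frac12+T_2]$, up to a rounding of endpoints that affects none of the proofs.

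\section{Communication System}
\label{sec:system}

The stream is an infinite sequence of independent fair bits. A code consists of an encoder, which maps the stream to the channel input, and a decoder, which maps the received sequence to a finite binary string. There is no feedback unless stated otherwise.

\subsection{Performance Measures}

\begin{defin}
The \emph{volume} $\Lambda$ is the length of the longest common prefix of the stream and the decoder's output. A code is \emph{$\eta$-reliable} if, for every alive set, the output is a prefix of the stream with probability at least $1-\eta$. The supremum of $\E\Lambda$ over $\eta$-reliable codes is $V_n(P,\eta)$.
\end{defin}

Generate the output $Y$ as if every use were alive, and give the decoder only the part indexed by $A$. This defines the volumes $\Lambda(A)$ for all $A$ on one probability space.

\begin{defin}
Let $\mathcal A$ be a finite family of alive sets. A \emph{profile} is a map $v:\mathcal A\to[0,\infty)$. Let $\mathcal E_{n,\varepsilon}$ be the event that $\Lambda(A)\ge nC(v(A)-\varepsilon)$ for all $A\in\mathcal A$.
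\begin{enumerate}
\item The profile is \emph{achievable} if some sequence of $o(1)$-reliable codes has $\Pr[\mathcal E_{n,\varepsilon}]\to1$ for every $\varepsilon>0$.
\item It is \emph{weakly achievable} if some sequence of codes, reliable or not, has $\limsup_n\Pr[\mathcal E_{n,\varepsilon}]>0$ for every $\varepsilon>0$.
\end{enumerate}
\end{defin}

\subsection{Slots and Levels}

Partition the time axis into finitely many intervals of positive length, called \emph{slots}, so that every member of $\mathcal A$ is a union of slots. Given $v$, list the members as $A_1,\ldots,A_K$ in nondecreasing order of $v$, breaking ties arbitrarily. The \emph{levels} are $r_0=0$ and $r_k=v(A_k)$.

A polymatroid is a nondecreasing submodular set function $F$ with $F(\emptyset)=0$. We write $F(S|S')=F(S\cup S')-F(S')$ and define mutual information $\MI_F$ as for entropy. We say $S'$ \emph{spans} $S$ if $F(S|S')=0$. A polymatroid is \emph{almost entropic} if it is a limit of joint entropy functions of finite random variables. These polymatroids form a closed convex cone \cite{ZY}, which therefore contains all conditional entropy functions.

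\begin{defin}
Let $F$ be a polymatroid on the slots and $K$ further elements $w_1,\ldots,w_K$, and write $W^{r_k}=\{w_1,\ldots,w_k\}$. Then $F$ \emph{supports} $v$ if $F(s)\le|s|$ for every slot $s$ and, for every $k$, $F(W^{r_k})=r_k$ and $A_k$ spans $W^{r_k}$.
\end{defin}

Tied levels give sets that span each other, so the notation $W^x$ is harmless. If $F$ supports $v$, then for $A\in\mathcal A$ and every level $x\le v(A)$,
\begin{equation}
\label{eq:basic}
x+F(A|W^x)=F(A)\le|A|.
\end{equation}
In particular $v(A)\le|A|$. Call $A$ \emph{saturated} if $v(A)=|A|$. In that case $A$ and $W^{|A|}$ span each other, and subadditivity forces $F(S)=|S|$ for every set $S$ of slots in $A$.

\section{Limits on Communication}
\label{sec:limits}

\subsection{The Achievable Profiles}

For a birth--death channel, let the slot boundaries be $0=t_0<\cdots<t_N=1$, and write $A_k=(t_{a_k},t_{b_k}]$. Consider unknowns $f(a,b,k)$ for $0\le a\le b\le N$ and $0\le k\le K$, subject to
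\begin{align}
f(a,a,k)&=r_k, \label{eq:lp1}\\
f(z+e)&\ge f(z), \label{eq:lp2}\\
f(z+e)+f(z+e')&\ge f(z+e+e')+f(z), \label{eq:lp3}\\
f(a_k,b_k,k)&=f(a_k,b_k,0), \label{eq:lp4}\\
f(s-1,s,0)&\le t_s-t_{s-1}. \label{eq:lp5}
\end{align}
Here $e,e'$ are distinct members of $\{(-1,0,0),(0,1,0),(0,0,1)\}$, and each constraint is imposed whenever all its arguments are in range. One may read $f(a,b,k)$ as the information contained jointly in slots $a+1,\ldots,b$ and the prefix of volume $r_k$. We can take $N\le2K+1$, so there are $O(K^3)$ unknowns and constraints.

\begin{theorem}
\label{thm:region}
For a birth--death channel, a finite family $\mathcal A$ of lives, and a profile $v$, the following are equivalent:
\begin{enumerate}
\item $v$ is achievable;
\item $v$ is weakly achievable;
\item the system \eqref{eq:lp1}--\eqref{eq:lp5} has a solution.
\end{enumerate}
Every achievable profile is achieved by binary linear outer codes followed by one ordinary block code per slot.
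\end{theorem}

The proof uses Lemmas~\ref{lem:realize} and~\ref{lem:converse}, which are established in the next two subsections.

\begin{IEEEproof}
The first statement implies the second. If $v$ is weakly achievable, Lemma~\ref{lem:converse} gives a polymatroid $F$ that supports it, and $f(a,b,k)=F((t_a,t_b]\cup W^{r_k})$ solves the system. Now let $f$ be any solution.

\emph{Code Design:} Regard $r_1,\ldots,r_K$ as unknowns. Then \eqref{eq:lp1}--\eqref{eq:lp4} define a rational polyhedral cone. Shrink $f$ slightly and approximate it by a rational point $f'$ of the cone. We may arrange that $f'$ satisfies \eqref{eq:lp5} strictly and that its levels $r'_k$ are as close to $r_k$ as desired. Let $\mu$ be the largest multiple of a common denominator of $f'$ with $\mu\le nC$.

Lemma~\ref{lem:realize} gives binary vector spaces $\mathsf W_0\subseteq\cdots\subseteq\mathsf W_K$ and $\mathsf X_1,\ldots,\mathsf X_N$ that realize $\mu f'$. Choose a basis of their sum whose first $\mu r'_k$ vectors span $\mathsf W_k$, for every $k$.

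\emph{Encoding:} Let $\phi$ be the linear functional that assigns the first $\mu r'_K$ stream bits to the first $\mu r'_K$ basis vectors and zero to the others. Slot $s$ carries the values of $\phi$ on a basis of $\mathsf X_s$. There are $\mu f'(s-1,s,0)$ such bits, so their rate is bounded away from $C$ from below. Protect them with a block code whose maximal error probability vanishes.

\emph{Decoding:} Decode every slot that is entirely alive. Output the longest prefix determined by the linear forms those slots carry.

\emph{Performance Analysis:} An error requires one of the $N$ block decoders to fail. By \eqref{eq:lp4}, $\mathsf W_k\subseteq\mathsf X_{a_k+1}+\cdots+\mathsf X_{b_k}$. Hence life $A_k$ yields at least $\mu r'_k$ bits when no block decoder fails. Letting $f'$ approach $f$ slowly as $n\to\infty$ proves achievability.
\end{IEEEproof}

\subsection{Construction of the Outer Code}

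The code is built one slot at a time. A new slot needs to be placed only relative to two chains of subspaces: the prefixes of the stream, and the intervals that end just before that slot. The next lemma shows that every position allowed by Shannon's inequalities is available. All subspaces in it are finite-dimensional subspaces of an infinite-dimensional space over an arbitrary field.

\begin{lemma}
\label{lem:extend}
Let $\mathsf A_0\subseteq\cdots\subseteq\mathsf A_p$ and $\mathsf B_0\subseteq\cdots\subseteq\mathsf B_K$, and put $d(i,k)=\dim(\mathsf A_i+\mathsf B_k)$. Let $g(i,k)$ be nonnegative integers, nonincreasing in each argument. Suppose $u=d+g$ is nondecreasing in each argument and
\begin{equation}
\label{eq:sub}
u(i+1,k)+u(i,k+1)\ge u(i+1,k+1)+u(i,k).
\end{equation}
Then some subspace $\mathsf X$ has $\dim(\mathsf A_i+\mathsf B_k+\mathsf X)=u(i,k)$ for all $i,k$.
\end{lemma}
\begin{IEEEproof}
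Use induction on $g(0,0)$. If it is zero, take $\mathsf X=0$. Otherwise let $\mathcal D=\{(i,k):g(i,k)\ge1\}$, which is closed downward in the product order. Let $\mathsf A_{p+1}$ and $\mathsf B_{K+1}$ denote the whole space.

We first find, for each maximal point $m=(i,k)$ of $\mathcal D$, a vector
\[
e_m\in(\mathsf A_{i+1}\cap\mathsf B_{k+1})\setminus(\mathsf A_i+\mathsf B_k).
\]
Suppose $i<p$ and $k<K$. Then $g$ vanishes at the other three points in \eqref{eq:sub}, so
\[
\dim\big[(\mathsf A_{i+1}+\mathsf B_k)\cap(\mathsf A_i+\mathsf B_{k+1})\big]
=d(i+1,k)+d(i,k+1)-d(i+1,k+1)>d(i,k).
\]
By the modular law, this intersection equals $\mathsf A_i+\mathsf B_k+(\mathsf A_{i+1}\cap\mathsf B_{k+1})$. Hence $e_m$ exists. If $i=p$ and $k<K$, then $d(p,k+1)=u(p,k+1)\ge u(p,k)>d(p,k)$, so $\mathsf B_{k+1}\not\subseteq\mathsf A_p+\mathsf B_k$. The case $i<p$, $k=K$ is symmetric. For $m=(p,K)$, take any vector outside $\mathsf A_p+\mathsf B_K$.

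By its choice, $e_m\in\mathsf A_i+\mathsf B_k$ whenever $(i,k)\not\le m$. Put $x=\sum_m e_m$. If $(i,k)\notin\mathcal D$, every summand lies in $\mathsf A_i+\mathsf B_k$, and so does $x$. If $(i,k)$ is a maximal point of $\mathcal D$, exactly one summand lies outside $\mathsf A_i+\mathsf B_k$, so $x$ lies outside. The same then holds at every point of $\mathcal D$.

Thus adjoining $x$ to every $\mathsf A_i$ raises $d$ by one exactly on $\mathcal D$. Replace $g$ by $(g-1)^+$. The function $u$ is unchanged, so induction applies and gives a subspace $\mathsf X'$. Take $\mathsf X=\mathsf X'+\operatorname{span}(x)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:realize}
Let $f$ be integer-valued and satisfy \eqref{eq:lp1}--\eqref{eq:lp3}, with $r_0=0$. Over any field there are subspaces $\mathsf W_0\subseteq\cdots\subseteq\mathsf W_K$ and $\mathsf X_1,\ldots,\mathsf X_N$ with
\[
\dim(\mathsf X_{a+1}+\cdots+\mathsf X_b+\mathsf W_k)=f(a,b,k)\quad\text{for all }a\le b\text{ and all }k.
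\]
\end{lemma}
\begin{IEEEproof}
Choose nested $\mathsf W_k$ of dimensions $r_k$. This settles $a=b$. Suppose $\mathsf X_1,\ldots,\mathsf X_{b-1}$ have been found. For $0\le i\le b-1$, put
\[
\mathsf A_i=\mathsf X_{b-i}+\cdots+\mathsf X_{b-1},\qquad \mathsf B_k=\mathsf W_k,\qquad u(i,k)=f(b-1-i,b,k).
\]
Then $d(i,k)=f(b-1-i,b-1,k)$. By \eqref{eq:lp2}, $u$ is nondecreasing and $g=u-d\ge0$. The two cases of \eqref{eq:lp3} that involve $(0,1,0)$ say that $g$ is nonincreasing in $i$ and in $k$. The third case is \eqref{eq:sub}. Lemma~\ref{lem:extend} supplies $\mathsf X_b$.
\end{IEEEproof}

\subsection{Converse Arguments}

The next two lemmas hold for any finite family of alive sets. The first conditions on successful decoding, as in the strong converses of \cite{GE,TW}.

\begin{lemma}
\label{lem:converse}
Every weakly achievable profile is supported by a polymatroid. If the alive channel is noiseless, the polymatroid can be taken almost entropic.
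\end{lemma}
\begin{IEEEproof}
Fix $\varepsilon>0$ and a subsequence on which $\Pr[\mathcal E_{n,\varepsilon}]\ge\gamma>0$. Primes denote conditioning on $\mathcal E_{n,\varepsilon}$. The conditioned law has density at most $1/\gamma$ with respect to the original law.

Cut the stream into consecutive strings $U_1,\ldots,U_K$, so that $U_1,\ldots,U_k$ together have $\lfloor nC(r_k-\varepsilon)^+\rfloor$ bits. Let $X_s,Y_s$ be the input and output in slot $s$. For a set $S$ of slots and a set $Q$ of indices, define
\[
F_n(S\cup\{w_k:k\in Q\})=H'(Y_S,U_Q)+\sum_{s\in S}\E'\log p(Y_s|X_s).
\]
This is an entropy function plus a modular function, so it is submodular. It is $O(n)$ in absolute value.

Adding an element $w_k$ does not decrease $F_n$. To add a slot $s$, let $Z$ consist of all inputs, all the $U_k$, and all outputs outside $s$. The increment is at least
\[
H'(Y_s|Z)+\E'\log p(Y_s|X_s)\ge-\log(1/\gamma).
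\]
Indeed, the left side is minus a conditional divergence between the two laws, and their total divergence is at most $\log(1/\gamma)$.

Let $q$ be the capacity-achieving output distribution, extended as a product. Then
\[
F_n(s)\le\E'\log\frac{p(Y_s|X_s)}{q(Y_s)}\le nC|s|+O(\sqrt{n/\gamma}).
\]
For the second inequality, note that under the original law, given the input, the logarithm is a sum of independent bounded terms of mean at most $C$. Its centered version has second moment $O(n)$, and the Cauchy--Schwarz inequality applies.

The density bound also gives $H'(U_1,\ldots,U_k)=nC(r_k-\varepsilon)^++O(1)$. On $\mathcal E_{n,\varepsilon}$, these strings are a function of the outputs in $A_k$. Hence any subsequential limit of $F_n/(nC)$ supports $(v-\varepsilon)^+$. These limits are bounded uniformly in $\varepsilon$, and a further limit as $\varepsilon\to0$ supports $v$. For a noiseless channel the modular term vanishes, so the limit is almost entropic.
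\end{IEEEproof}

\begin{lemma}
\label{lem:mean}
Let $P$ have finite support $\mathcal A$. For every sequence of codes there is a weakly achievable $v$ with
$\limsup_n\E\Lambda/(nC)\le\sum_AP(A)v(A)$.
\end{lemma}
\begin{IEEEproof}
The decoder has $2^{O(n)}$ possible outputs, so $\Pr[\Lambda(A)\ge j]\le2^{O(n)-j}$. The vectors $(\Lambda(A)/(nC))_{A\in\mathcal A}$ are therefore uniformly integrable. Pass to a subsequence that attains the limit superior and on which they converge in distribution. Some point $v$ in the support of the limit law has $\sum_AP(A)v(A)$ at least its mean under that law. Every neighborhood of $v$ has probability bounded away from zero for large $n$ in the subsequence. Thus $v$ is weakly achievable.
\end{IEEEproof}

\section{Optimizing the Communication Scheme}
\label{sec:optim}

\subsection{Expected Volume}

Let $P$ be a distribution on $K$ lives. For each ordering $A_1,\ldots,A_K$, maximize $\sum_kP(A_k)r_k$ over $(r,f)$ subject to \eqref{eq:lp1}--\eqref{eq:lp5} and $r_0=0$. Let $\mathrm{LP}(P)$ be the largest of these $K!$ values.

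For a general $P$, let $A^+$ be the smallest interval containing $A$ whose endpoints are multiples of $1/N$. Let $P_N$ be the distribution of $A^+$.

\begin{theorem}
\label{thm:volume}
For every birth--death channel and every $0<\eta<1$, the limit
\[
\mathcal V(P)=\lim_{n\to\infty}\frac{V_n(P,\eta)}{nC}
\]
exists and depends only on $P$. If $P$ has finite support, then $\mathcal V(P)=\mathrm{LP}(P)$. In general, for every positive integer $M$,
\[
\mathrm{LP}(P_{M^3})-5/M\le\mathcal V(P)\le\mathrm{LP}(P_{M^3}).
\]
\end{theorem}
\begin{IEEEproof}
The finite case follows from Theorem~\ref{thm:region} and Lemma~\ref{lem:mean}. For general $P$, put $N=M^3$. We bound the limit superior and the limit inferior as displayed. Existence of the limit then follows by letting $M\to\infty$.

Given a code, choose for each grid interval $G$ a life $A$ with $A^+=G$ that maximizes $\E\Lambda(A)$. A decoder for $G$ can discard the outputs outside that life. Lemma~\ref{lem:mean} does not require reliability, so it gives the upper bound.

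For the lower bound, let $v$ attain $\mathrm{LP}(P_N)$ and fix $\varepsilon>0$. For all large multiples $m$ of a suitable integer, the proof of Theorem~\ref{thm:region} gives a linear outer code with at most $m$ bits per slot that delivers at least $Nm(v(A^+)-\varepsilon)$ bits to $A^+$. For $0\le j\le M$, let $\mathsf W_j$ now be the space of linear forms in the first $jM^2m$ stream bits. Append to every slot $3m/M^2$ independent uniform forms from each of $\mathsf W_1,\ldots,\mathsf W_M$. A slot then carries at most $m(1+3/M)$ bits.

Consider a life $A$ that contains at least $M^2$ complete slots. Let $j$ be the largest index for which the original forms in $A^+$ span $\mathsf W_j$. The life misses at most two slots of $A^+$. Hence its original forms span a subspace of $\mathsf W_j$ of codimension at most $2m$. It also has at least $3m$ random forms from $\mathsf W_j$. These fail to span the quotient with probability at most $2^{2m}2^{-3m}$. The number of cases depends only on $N$, so for large $m$ one choice of forms works for all of them.

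Such a life receives at least $Nm(v(A^+)-\varepsilon-1/M)$ bits. Any other life has $v(A^+)\le|A^+|\le2/M$. Use block codes of rate approaching $C$, and let $\varepsilon\to0$. Since $v\le1$, every life obtains normalized volume at least
\[
\frac{v(A^+)-2/M}{1+3/M}\ge v(A^+)-\frac5M .
\]
\end{IEEEproof}

\subsection{An Example}

Take four slots of length $1/4$ and the five lives $\{1\}$, $\{4\}$, $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. Let $\alpha,\beta$ be the first two stretches of the stream, each of volume $1/4$. Send
\[
\alpha,\qquad\beta,\qquad\alpha+\beta,\qquad\alpha .
\]
Every life is saturated. Suppose instead that the stretches have volume $x$ and are coded separately, on disjoint sets of channel uses. Then $\alpha$ must fit in each of three disjoint lives and $\beta$ in each of two. This forces $x\le1/5$, so separate coding is strictly suboptimal.

\subsection{Channel State Feedback}

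With causal state feedback, the transmitter can wait for birth and then send the stream in blocks of length $\lceil\sqrt n\rceil$ at any rate below $C$. The normalized expected volume approaches $\E|A|$. Even advance knowledge of $A$ gives no more, by Lemmas~\ref{lem:converse} and~\ref{lem:mean} for a single life and dominated convergence. The \emph{feedback gain} is therefore
\[
\Gamma(P)=\E|A|/\mathcal V(P).
\]
We first determine when there is no gain.

\begin{prop}
Let $P$ be supported on a finite family $\mathcal A$ of nonempty lives, each of positive probability. Let $m(t)$ be the length of the shortest life containing $t$, or zero if there is none. Then $\Gamma(P)=1$ if and only if
\begin{equation}
\label{eq:hall}
|\{t\in A:m(t)\le x\}|\le x\quad\text{for all }A\in\mathcal A\text{ and }x\ge0.
\end{equation}
\end{prop}
\begin{IEEEproof}
The gain is one exactly when the profile $v(A)=|A|$ is achievable. Suppose $F$ supports this profile. It suffices to check \eqref{eq:hall} when $x$ is a level. By saturation, $W^x$ spans the set $S$ in \eqref{eq:hall}, and $F(S)=|S|$. Hence $|S|\le x$.

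Conversely, put $\varphi(S,x)=x+|\{t\in S:m(t)>x\}|$ and
\[
f(a,b,k)=\min_{x\ge r_k}\varphi((t_a,t_b],x).
\]
Constraints \eqref{eq:lp1}, \eqref{eq:lp2}, and \eqref{eq:lp5} are immediate. Checking each $t$ separately gives
\[
\varphi(S,x)+\varphi(S',x')\ge\varphi(S\cup S',\max\{x,x'\})+\varphi(S\cap S',\min\{x,x'\}),
\]
which yields \eqref{eq:lp3}. By \eqref{eq:hall}, $f(a_k,b_k,0)\ge|A_k|$. Taking $x=|A_k|$ shows $f(a_k,b_k,k)\le|A_k|$. This proves \eqref{eq:lp4}.
\end{IEEEproof}

If all lives begin at zero, then $m(t)\ge t$ on every life and \eqref{eq:hall} holds, in agreement with \cite{VMG}. With random birth the gain is unbounded.

\begin{theorem}
\label{thm:feedback}
Let $\Gamma^*(\rho)$ be the supremum of $\Gamma(P)$ over birth--death channels whose lifetime lies almost surely in $[\ell_0,\rho\ell_0]$ for some $\ell_0>0$. As $\rho\to\infty$,
\[
\Gamma^*(\rho)=(1+o(1))\frac{\ln\rho}{\ln\ln\rho}.
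\]
\end{theorem}
\begin{IEEEproof}
\emph{A Channel with Large Gain:} Let $q=\lceil\ln\rho\rceil$ and $J=1+\lfloor\ln\rho/\ln q\rfloor$. Let $P$ be uniform on all $q$-adic intervals in $(0,1]$ of lengths $1,q^{-1},\ldots,q^{-(J-1)}$. Their lengths sum to $J$. Take the shortest ones as slots, and let $F$ support a profile $v$.

Put $\mathcal D_k=\{A:v(A)\ge r_k\}$. Let $\mathcal M_k$ consist of its minimal members, which are disjoint. Start with the partition $\mathcal P_0$ into slots, and form $\mathcal P_k$ by merging the cells of $\mathcal P_{k-1}$ inside each member of $\mathcal M_k$. This is possible because a member of $\mathcal M_k$ belongs to every earlier $\mathcal D_j$, so it cannot lie strictly inside a member of $\mathcal M_j$.

Let $\Phi_k=\sum_{S\in\mathcal P_k}F(S|W^{r_k})$. Subadditivity and \eqref{eq:basic} give
\[
\Phi_{k-1}\ge\sum_{S\in\mathcal P_k}F(S|W^{r_{k-1}})\ge\Phi_k+(r_k-r_{k-1})\,\#\mathcal M_k .
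\]
Since $\Phi_0\le1$, we get $\sum_k(r_k-r_{k-1})\#\mathcal M_k\le1$. A nonminimal member $A$ of $\mathcal D_k$ strictly contains another member, so $r_k\le|A|/q$. Therefore
\[
\sum_Av(A)=\sum_k(r_k-r_{k-1})\,\#\mathcal D_k\le1+\sum_A\frac{|A|}{q}=1+\frac Jq .
\]
Thus $\Gamma(P)\ge J/(1+J/q)$, which is asymptotic to $\ln\rho/\ln\ln\rho$.

\emph{A Scheme for Every Channel:} We repeat layers at harmonic frequencies, as in periodic video broadcasting \cite{JT,ES}, and give priority to shorter periods \cite{LL}. Rescale time so that $\ell_0=1$, and fix $0<\varepsilon<1$. Let $J$ be the least positive integer with $2^J\ge\rho J$, so $J\sim\log\rho$. Put $\theta=(1-\varepsilon)/J$, and take $\rho$ large enough that $2\theta\le\varepsilon$.

Cut the stream into consecutive layers of volumes $\theta2^i$, $0\le i<J$. Draw $\sigma$ uniformly from $[0,2^J)$. The periods of layer $i$ are the intervals $(z,z+2^i]$ with $z\in\sigma+2^i\mathbb Z$. In each period, layer $i$ takes the earliest time left free by lower layers.

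Put $y_i=2\theta2^i/\varepsilon\le2^i$. By induction on $i$, lower layers occupy at most
\[
\sum_{j<i}(y_i/2^j+1)\theta2^j\le(1-\varepsilon)y_i+\theta2^i=y_i-\theta2^i
\]
of the window $(z,z+y_i]$. Hence this window contains complete copies of layers $0,\ldots,i$.

Consider a life of length $\ell\in[1,\rho]$ and an integer $i$ with $\ell\le2^i\le\varepsilon^2J\ell/2$. There are at least $\log(\varepsilon^2J/4)$ such integers, and all satisfy $0\le i<J$ and $y_i\le\varepsilon\ell$. The life contains a window of layer $i$ with probability $(\ell-y_i)/2^i$. So layer $i$ contributes at least $(1-\varepsilon)\theta\ell$ to its expected volume.

Average over $P$ and fix a shift that does at least as well as the average. The schedule has finitely many pieces on the time axis. Give each piece a block code of rate approaching $C$. Then
\[
\mathcal V(P)\ge(1-\varepsilon)^2\,\frac{\log(\varepsilon^2J/4)}{J}\,\E|A|.
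\]
Since $(\log J)/J\sim\ln\ln\rho/\ln\rho$, letting $\rho\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{IEEEproof}

\section{Parallel Channels That Die}
\label{sec:parallel}

Theorem~\ref{thm:volume} applies to two parallel channels that die. For a finitely supported distribution with rational data, it computes their normalized limiting volume exactly. No such procedure exists for four channels.

\begin{theorem}
\label{thm:undec}
Fix $0<\eta<1$. Consider four parallel noiseless binary channels that die. Let $P$ be a finitely supported joint distribution of their death times, with nonnegative integer times and rational probabilities. No algorithm decides, given $P$ and a rational $\tau$, whether
\[
\limsup_{n\to\infty}V_n(P,\eta)/n\ge\tau .
\]
The same holds for two parallel noiseless birth--death channels with dependent lives.
\end{theorem}

We use Yashfe's theorem \cite[Thm.~1]{Yashfe}: no algorithm decides, given $m$ and an integer-valued function $g$ on the subsets of $\{1,\ldots,m\}$, whether $g$ is almost entropic. Encoding entropy functions in communication problems goes back to \cite{CG}, and exact solvability of general networks is undecidable \cite{LiU}. Here the number of channels is fixed, and the objective is one expected volume. Lemma~\ref{lem:common}, needed in the last step, follows the proof.

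\begin{IEEEproof}
The second claim follows from the first by pairing the channels as in Section~\ref{sec:model}. Let $g$ be given. We may assume it is a polymatroid, since otherwise it is not almost entropic. After deleting elements of rank zero, we may assume $m\ge1$ and $g(\{i\})\ge1$ for all $i$. Below, $I$ and $J$ range over nonempty subsets of $\{1,\ldots,m\}$.

\emph{The Alive Sets:} Put $D=g(\{1,\ldots,m\})$ and $L=3D(2^m-1)$. Divide an auxiliary line $(0,L]$ into segments $G_I$ of length $3D$. Inside $G_I$ define three intervals:
\begin{itemize}
\item $B_I$, the last $g(I)$ units;
\item $Q_I$, the $2D$ units just before $B_I$;
\item $A_I(x)$, the union of $B_I$ and the $x$ units just before it.
\end{itemize}

For an interval $A=(a,b]$ of this line, let $\vw A$ consist of the first $b$ time units of channel~1 and the first $L-a$ units of channel~2. Its length is $L+|A|$. Write $\vw t$ when $a=b=t$. Then $\vw t\subseteq\vw{(a,b]}$ for $a\le t\le b$, and $\vw{(a,b]}\cup\vw{(b,c]}=\vw{(a,c]}$. Define $\vw A'$ in the same way on channels~3 and~4. Use slots of unit length.

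Put $u_{IJ}=D+g(I\cup J)-g(I)-g(J)$, which lies in $[0,D]$. The family $\mathcal A$ and the target profile $v^*$ are as follows, for all $I,J$ and all integers $0\le t\le L$. A channel that does not appear dies at time zero.
\[
\begin{array}{c|l|l}
\text{group}&\text{alive sets}&v^*\\ \hline
1&\vw{G_I}&3D+L\\
2&\vw{G_I}\cup\vw t',\quad \vw t\cup\vw{G_I}'&3D+2L\\
3&\vw{G_I}'&3D\\
4&\vw{Q_I},\quad\vw{Q_I}'&2D\\
5&\vw{A_I(3D-g(I\cup J))}\cup\vw{B_J}'&3D+2L\\
6&\vw{A_I(u_{IJ})}\cup\vw{B_J}'&D
\end{array}
\]

\emph{Successive Upper Bounds:} Let $F$ support a profile $v$. We show that if $v=v^*$ on all groups before a given group, then $v\le v^*$ on that group.

In groups 1 and 2 the target is the length, so the bound is \eqref{eq:basic}. Suppose these sets are saturated. Then $W^{3D+L}$ spans channels 1 and 2, and $W^{3D+2L}$ spans all four channels. The latter fact already gives the bound for group 5.

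For group 3, let $x=v(\vw{G_I}')\le3D+L$. Saturation gives
\[
F(\vw t\,|\,W^x)\ge F(\vw t\,|\,\vw{G_I}')=L .
\]
Since $W^{3D+L}$ spans both $\vw t$ and $W^x$, it follows that $x\le3D$.

Suppose equality holds in group 3, and write $W=W^{3D}$. We have just seen that $F(\vw t|W)\ge L$. Also $\vw{G_I}$ spans $W\cup\vw t$, and $F(\vw{t'}'\,|\,\vw{G_I})=L$ by saturation. Hence $F(\vw t\cup\vw{t'}'\,|\,W)\ge2L$ for all integers $0\le t,t'\le L$. On the other hand, \eqref{eq:basic} gives $F(\vw{G_I}|W)\le L$ and $F(\vw{G_J}'|W)\le L$. Therefore, for all intervals $A\subseteq G_I$ and $A'\subseteq G_J$ with integer endpoints,
\begin{equation}
\label{eq:keys}
F(\vw A|W)=F(\vw{A'}'|W)=L,\qquad F(\vw A\cup\vw{A'}'\,|\,W)=2L .
\end{equation}
For a set $S$ in group 4, apply \eqref{eq:basic} with $x=\min\{v(S),3D\}$. It gives $x+L\le L+2D$, so $v(S)\le2D$.

Suppose equality holds in groups 4 and 5, and put $h=F(\,\cdot\,|W^{2D})$. Let $t$ be the common endpoint of $Q_I$ and $B_I$. Then $h(\vw{Q_I})\le L\le h(\vw t)$. So under $h$, the set $\vw t\subseteq\vw{B_I}$ spans $\vw{Q_I}$. For $2D\le x\le3D-g(I)$, $x$ an integer, and any set $S$, it follows that
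\begin{equation}
\label{eq:pad}
h(\vw{A_I(x)}\cup S)\le h(\vw{B_I}\cup S)+x-2D .
\end{equation}
The same holds on channels 3 and 4.

A set $S$ that spans $W$ has $h(S)=D+F(S|W)$. Apply this to groups 1, 3, and 5, and use \eqref{eq:keys} and \eqref{eq:pad}. Since rank is at most length, we obtain
\begin{equation}
\label{eq:ranks}
h(\vw{B_I})=h(\vw{B_I}')=L+g(I),\qquad h(\vw{B_I}\cup\vw{B_J}')\ge2L+g(I\cup J).
\end{equation}
Finally, a set $S$ in group 6 has length $2L+D+g(I\cup J)$. With $x=\min\{v(S),2D\}$, \eqref{eq:basic} gives
\[
x+h(\vw{B_I}\cup\vw{B_J}')\le2L+D+g(I\cup J).
\]
Thus $v(S)\le D$. If $v=v^*$, the inequality in \eqref{eq:ranks} must be an equality.

\emph{The Distribution:} Number the alive sets group by group. We have shown that every supported profile other than $v^*$ is lexicographically smaller than $v^*$. For a fixed ordering of the levels, the conditions for support are linear in $(v,F)$. So the supported profiles form a finite union of rational polytopes whose vertices can be computed.

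Give the $j$th alive set probability proportional to $\delta^j$. From the vertices, compute a rational $\delta>0$ so small that every vertex other than $v^*$ has smaller mean than $v^*$. Put $\tau=\sum_AP(A)v^*(A)$. A supported profile with mean at least $\tau$ must then equal $v^*$. It remains to show that $\tau$ is reached exactly when $g$ is almost entropic.

\emph{From Codes to Entropies:} Suppose $\limsup_n V_n/n\ge\tau$. By Lemmas~\ref{lem:converse} and~\ref{lem:mean}, an almost entropic $F$ supports $v^*$. Then $h$ is almost entropic too, and \eqref{eq:ranks} holds with equality. For $V=\vw{B_I}$ and $V'=\vw{B_I}'$, equations \eqref{eq:keys} and \eqref{eq:ranks} give
\[
\MI_h(V;V'|W)=\MI_h(W;V'|V)=\MI_h(W;V|V')=0,\qquad \MI_h(W;V)=\MI_h(W;V')=g(I).
\]
Apply Lemma~\ref{lem:common} repeatedly. We get an almost entropic extension of $h$ with elements $Z_I,Z'_I$ of rank at least $g(I)$. The set $W$ spans both, $\vw{B_I}$ spans $Z_I$, and $\vw{B_I}'$ spans $Z'_I$.

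Anything spanned by each of two sets has rank at most their mutual information. Hence $h(Z_I)=h(Z'_I)=g(I)$ and
\[
h(Z_I,Z'_J)\le\MI_h(W;\vw{B_I}\cup\vw{B_J}')=g(I\cup J).
\]
In the other direction,
\[
2L+g(I\cup J)\le h(Z_I,Z'_J)+h(\vw{B_I}|Z_I)+h(\vw{B_J}'|Z'_J)=h(Z_I,Z'_J)+2L .
\]
So $h(Z_I,Z'_J)=g(I\cup J)$. The case $I=J$ shows that $Z_I$ and $Z'_I$ span each other, and hence $h(Z_I,Z_J)=g(I\cup J)$. It follows that $Z_{I\cup J}$ and $\{Z_I,Z_J\}$ span each other. By induction, $h(\{Z_{\{i\}}:i\in I\})=g(I)$. Thus $g$ is almost entropic.

\emph{From Entropies to Codes:} Suppose $g$ is almost entropic. Fix $0<\varepsilon<1/3$ and finite random variables $R_1,\ldots,R_m$ with $|H(R_I)-g(I)|\le\varepsilon$ for all $I$. Put $\nu=\lfloor(1-3\varepsilon)n\rfloor$. Cut the stream into consecutive strings $\alpha,\beta,\gamma,\kappa,\kappa'$ of lengths
\[
\nu D,\quad\nu D,\quad\lfloor\nu(D-3\varepsilon)\rfloor,\quad nL,\quad nL .
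\]
Pad each of $\alpha,\beta,\gamma$ with trailing zeros to length $nD$, and call their concatenation $\pi$.

For each value of $\gamma$, independently draw a sequence $\mathbf R(\gamma)$ of $\nu$ independent copies of $(R_1,\ldots,R_m)$. Call a value of $\mathbf R_I$ typical if its probability lies between $2^{-\nu(g(I)+2\varepsilon)}$ and $2^{-\nu(g(I)-2\varepsilon)}$. There are at most $2^{\nu(g(I)+2\varepsilon)}$ typical values, and $\mathbf R_I(\gamma)$ is typical with probability tending to one. Let $\lambda_I,\lambda'_I$ be independent uniformly random functions from pairs $(\alpha,\mathbf R_I)$ to labels of $ng(I)$ bits.

Form a string $\xi$ of $nL$ bits along the auxiliary line. On $G_I$ it contains the first $n(3D-g(I))$ bits of $\pi$ in reverse order, followed by $\lambda_I(\alpha,\mathbf R_I(\gamma))$. Form $\xi'$ in the same way from the $\lambda'_I$. The four channels send
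\[
\xi+\kappa,\qquad\kappa\text{ reversed},\qquad\xi'+\kappa',\qquad\kappa'\text{ reversed}.
\]
The set $\vw A$ reveals $\xi$ on $A$. Once $\alpha,\beta,\gamma$ are known, it also reveals all of $\kappa$, even when $A$ is empty. The same holds with primes. So it suffices to recover the required part of $\alpha,\beta,\gamma$.

Group 4 reads $\alpha$ and $\beta$ directly. So does group 5, which then finds $\mathbf R_I$ and $\mathbf R_J$ as the only typical values with the observed labels. For $\mathbf R_I$, the expected number of wrong typical matches is at most
\[
2^{\nu(g(I)+2\varepsilon)-ng(I)}\le2^{-\varepsilon n},
\]
and likewise for $\mathbf R_J$. At most $\nu(g(I\cup J)-3\varepsilon)$ bits of $\gamma$ have not been read. A wrong completion has the same typical $\mathbf R_{I\cup J}$ with probability at most $2^{-\nu(g(I\cup J)-2\varepsilon)}$. Hence $\gamma$ is recovered with probability tending to one. The same argument with $J=I$ and one label handles groups 1, 2, and 3.

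Group 6 reads at least $\nu u_{IJ}$ bits of $\alpha$ and sees two labels. There are at most
\[
2^{\nu(D-u_{IJ})}\,2^{\nu(g(I\cup J)+2\varepsilon)}=2^{\nu(g(I)+g(J)+2\varepsilon)}
\]
pairs consisting of a completion of $\alpha$ and a typical $\mathbf R_{I\cup J}$. A pair with the wrong $\alpha$ matches both labels with probability $2^{-n(g(I)+g(J))}$. So $\alpha$ is recovered with probability tending to one.

Fix a choice of the random tables with vanishing total error probability, and let the decoder output nothing outside $\mathcal A$. Letting $\varepsilon\to0$ gives $\liminf_n V_n/n\ge\tau$. An algorithm for the threshold problem would therefore contradict Yashfe's theorem.
\end{IEEEproof}

The following extraction of common information is known \cite{MMRV}. We give a short proof from the strong functional representation lemma \cite{LE}. That lemma states that for finite random variables $X,Y$ there are a random $\omega$ independent of $X$ and a function $Z$ of $(X,\omega)$ such that $(X,Z)$ has the law of $(X,Y)$ and
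\[
H(Z|\omega)\le\MI(X;Y)+\log(\MI(X;Y)+1)+4 .
\]

\begin{lemma}
\label{lem:common}
Let $h$ be almost entropic, with $\MI_h(V;V'|W)=\MI_h(W;V'|V)=0$. Then $h$ has an almost entropic extension by an element $Z$ that is spanned by $W$, is spanned by $V$, and has $h(Z)\ge\MI_h(W;V')$.
\end{lemma}
\begin{IEEEproof}
By taking independent copies, write $h$ as a limit of entropy functions divided by integers $n_j\to\infty$. Apply the representation with $X=(W,V)$ and $Y=V'$, taking $\omega$ independent of all the original variables. Then $H(Z|\omega)\le\MI(W,V;V')+o(n_j)$. For $S=W$ and for $S=V$,
\[
\MI(Z;S|\omega)=\MI(Z,\omega;S)\ge\MI(V';S).
\]
Consequently $H(Z|\omega)\ge\MI(W;V')$, and
\[
H(Z|W,\omega)\le\MI(V;V'|W)+o(n_j),\qquad H(Z|V,\omega)\le\MI(W;V'|V)+o(n_j).
\]
Conditioning on $\omega$ leaves the original entropies unchanged. A subsequential limit of the entropy functions conditioned on $\omega$, divided by $n_j$, is the required extension.
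\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:conc}

For a channel with one life, Shannon's inequalities describe all first-order limits on in-order delivery, and binary linear outer codes attain them. Not knowing the birth time can cost an unbounded factor. With two dependent birth--death channels in parallel, the exact limit can no longer be decided. Several questions remain.
\begin{itemize}
\item Two parallel channels that die are solved here, and four are undecidable. The case of three is open.
\item Achievability of a rational profile with rational endpoints can be tested in polynomial time. Our formula for expected volume searches over orderings, and we do not know whether that search can be avoided.
\item Theorem~\ref{thm:undec} uses dependent deaths and an exact threshold. It says nothing about independent deaths or about approximation.
\item All our results are first order in the time scale. Their finite-blocklength refinements are unknown.
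\end{itemize}

\begin{thebibliography}{99}
\bibitem{VMG} L.~R. Varshney, S.~K. Mitter, and V.~K. Goyal, ``Channels that die,'' arXiv:1106.2055, 2011.
\bibitem{ZZC} M.~Zeng, R.~Zhang, and S.~Cui, ``Outage capacity and optimal transmission for dying channels,'' arXiv:0905.2413, 2009.
\bibitem{ZCC} M.~Zeng, R.~Calderbank, and S.~Cui, ``On design of rateless codes over dying binary erasure channel,'' \emph{IEEE Trans. Commun.}, vol.~60, no.~4, 2012.
\bibitem{WVT} T.-Y. Wu, L.~R. Varshney, and V.~Y.~F. Tan, ``On the throughput of channels that wear out,'' arXiv:1701.01474, 2017.
\bibitem{VS} S.~Verd\'u and S.~Shamai, ``Variable-rate channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{KM} J.~K\"orner and K.~Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.
\bibitem{NE} C.~Nair and A.~El~Gamal, ``The capacity of a class of 3-receiver broadcast channels with degraded message sets,'' arXiv:0712.3327, 2007.
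\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{YZ} R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{JML} J.~Jiang, N.~Marukala, and T.~Liu, ``Symmetrical multilevel diversity coding and subset entropy inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{LiMRS} C.~T. Li, ``On multi-rate sequential data transmission,'' arXiv:1210.3427, 2012.
\bibitem{MTD} S.~Mohajer, C.~Tian, and S.~N. Diggavi, ``Asymmetric multilevel diversity coding and asymmetric Gaussian multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{SPD} S.~Saeedi~Bidokhti, V.~Prabhakaran, and S.~Diggavi, ``Capacity results for multicasting nested message sets over combination networks,'' arXiv:1411.2417, 2014.
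\bibitem{DKSCF} M.~G. Dogan, A.~Kadiyala, J.~Shah, M.~Cardone, and C.~Fragouli, ``Two-level priority coding for resilience to arbitrary blockage patterns,'' arXiv:2508.16899, 2025.
\bibitem{SSV} B.~Shapiro, M.~Shapiro, and A.~Vainshtein, ``On combinatorics and topology of pairwise intersections of Schubert cells in $SL_n/B$,'' in \emph{The Arnold--Gelfand Mathematical Seminars}. Birkh\"auser, 1997.
\bibitem{EL} K.~Eriksson and S.~Linusson, ``A decomposition of $\mathrm{Fl}(n)^d$ indexed by permutation arrays,'' \emph{Adv. Appl. Math.}, vol.~25, 2000.
\bibitem{BV} S.~Billey and R.~Vakil, ``Intersections of Schubert varieties and other permutation array schemes,'' in \emph{Algorithms in Algebraic Geometry}. Springer, 2008.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{GE} W.~Gu and M.~Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.
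\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{JT} L.-S. Juhn and L.-M. Tseng, ``Harmonic broadcasting for video-on-demand service,'' \emph{IEEE Trans. Broadcast.}, vol.~43, 1997.
\bibitem{ES} L.~Engebretsen and M.~Sudan, ``Harmonic broadcasting is bandwidth-optimal assuming constant bit rate,'' \emph{Networks}, vol.~47, 2006.
\bibitem{LL} C.~L. Liu and J.~W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol.~20, 1973.
\bibitem{Yashfe} G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{CG} T.~Chan and A.~Grant, ``Dualities between entropy functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{LiU} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
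\bibitem{MMRV} K.~Makarychev, Y.~Makarychev, A.~Romashchenko, and N.~Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, 2002.
\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\end{thebibliography}

\end{document}
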